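# A Short Proof that Fine-Tuning Learns In-Context Factual Recall

Claude

*Autonomous unpublished manuscript*

## Abstract

In-context factual recall asks a model to infer a relation from the examples in its prompt and then apply it using facts stored in its weights. Huang, Nichani, Lee and Ge (2026) showed that perturbed gradient descent teaches this skill to a one-layer transformer with a frozen associative memory. We give a short, self-contained proof of their main theorem. While the training loss exceeds a fixed constant, one linear combination of four attention parameters grows geometrically. The descent lemma keeps that combination small, so the loss must drop. The argument needs no saddle-escape theorem, no computation of negative curvature and no third derivatives. It covers every stopping time beyond the stated threshold. It also lowers the number of samples to $O(\log(2/\delta))$ for failure probability $\delta$, independently of the temperature and of the number of stored facts.

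## 1 Introduction

A language model often has to combine its prompt with what it already knows. To complete "France → Paris, Japan → Tokyo, Kenya → ?", it must recognize that the examples pair countries with capitals, and then recall a city that the prompt never mentions. Huang et al. [1] model this behavior by the *in-context factual recall* (IC-recall) task. Their main result, Theorem 1 of [1], states that one large gradient step, a small random perturbation and a run of small gradient steps yield accuracy $0.99$ on every input.

The hard part is to separate the true relation from one that exchanges the answers of the two examples. The proof in [1] first uses concentration of the gradient to place the iterate near a saddle point. It then computes a direction of negative curvature, bounds third derivatives, and invokes the escape lemma of Jin et al. [2]. That lemma gives only a slight decrease in the loss, so a second analysis, of a nonlinear recurrence for a logit gap, is needed to reach high accuracy.

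### 1.1 Our Results

We replace this chain of arguments by one induction on a nearly linear recurrence in two variables (Section 4.2). The answer prediction needs only one directional derivative and monotonicity of the loss (Section 4.3). The model, assumptions, algorithm and step sizes are those of [1]. Apart from calculus, the only outside tool is Hoeffding's inequality.

The proof has two further benefits.

- **Fewer samples.** The first step need not land near a saddle. Thus $O(\log(2/\delta))$ samples suffice, where the proof in [1] uses more than $T^{-3}\log^2(1/T)\log(1/\delta)$ at temperature $T$.
- **All late iterates.** The theorem allows arbitrarily long training, whereas the local estimates in [1] are established for $T^{-1}\log^{3/2}(1/T)$ steps. We cover all later times by showing that *any* parameter with small training loss is accurate on every sequence.

### 1.2 Related works

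**In-context recall and associative memories.** The closest work is [1]. Besides the setting, we owe to it the form of the logits, the factorization of the gap between the two competing relations, the role of the first step, and the idea of keeping the dynamics near initialization. We prove everything we use. Nichani et al. [3] study how associative memories store facts, and Vasudeva et al. [4] study fine-tuning for a related contextual recall task.

**Escaping saddle points.** General guarantees for perturbed gradient descent appear in [2]. The displacement bound we use is the "improve or localize" principle of Jin et al. [5], which is also used in [1]. Dixit et al. [6] bound exit times in terms of the initial unstable component. Our induction is an elementary case of the invariant-cone method from hyperbolic dynamics [7].

**Bilinear dynamics.** We track the sum and the difference of two factors. This is the symmetrization that Ye and Du [8] use for matrix factorization.

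## 2 Preliminaries

This section recalls the setting of [1].

### 2.1 Transformer architecture

**Vocabulary.** There are subjects $\mathcal S$, answers $\mathcal A$, relations $\mathcal R$ and an end token $u_{\rm EoS}$, with $|\mathcal S|=|\mathcal A|=n\ge3$. Every relation is a bijection $\mathcal S\to\mathcal A$. Write $\mathcal R(s,a)=\{r:r(s)=a\}$. The token embeddings $\phi(u)$ are orthonormal.

**Architecture.** On input $(u_1,\dots,u_k)$ the model outputs $f_{\rm MLP}(h)$, where
$$h=\phi(u_k)+\sum_{i=1}^k c_i\,\phi(u_i)$$
and $f_{\rm MLP}$ is the frozen memory of Section 3. The attention weights $c$ depend only on position. They are $v=\mathrm{softmax}(\theta)$ for $k=6$ and $q=\mathrm{softmax}(\omega)$ for $k=7$. The trained parameters are $\theta\in\mathbb R^6$ and $\omega\in\mathbb R^7$.

### 2.2 IC-recall task

Draw a relation $r^*$ and distinct subjects $s_1,s_2,s_3$ uniformly, and put $a_i=r^*(s_i)$. The input is $Z=(s_1,a_1,s_2,a_2,s_3,u_{\rm EoS})$, and the targets are $r^*$ and $a_3$.

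**Assumption 1.** Two distinct relations agree on at most one subject.

Number the remaining subjects $s_4,\dots,s_n$ in any order. The *address* of a relation $r$ is the pair $(i,j)$ with $r(s_i)=a_1$ and $r(s_j)=a_2$. Then $i\ne j$, and $r^*$ has address $(1,2)$. By Assumption 1, distinct relations have distinct addresses, so $|\mathcal R|\le n^2$. Let $\mathcal I(Z)$ be the set of addresses of the relations other than $r^*$.

The address $(2,1)$ is *confusing*. The addresses $(1,3),(3,2),(2,3),(3,1)$ are *mismatched*. A sequence $Z$ is confusing, or mismatched, if $\mathcal I(Z)$ contains an address of that kind.

**Assumption 2.** For a constant $\zeta>0$, a random sequence is confusing with probability at least $\zeta$ and mismatched with probability at least $\zeta$.

### 2.3 Training loss for the IC-recall task

The logit of a token $u$ is $\phi(u)^\top f_{\rm MLP}(h)$. The first decoding step reads $Z$ and applies a softmax at temperature $T$ to the relation logits, giving a distribution $p_1$. The second step reads $Z$ followed by the decoded relation and does the same with the answer logits. Write $p_2$ for its distribution when the decoded relation is $r^*$.

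Let $D$ be a set of independent samples. Let $L_1(\theta)$ and $L_2(\omega)$ be the averages over $D$ of $\ell_1=-\log p_1(r^*)$ and $\ell_2=-\log p_2(a_3)$. The training loss is $L=L_1(\theta)+L_2(\omega)$, so gradient descent updates $\theta$ and $\omega$ separately. The fractions of confusing and mismatched sequences in $D$ are $p_{\rm conf}$ and $p_{\rm mis}$.

## 3 MLP associative memory

The memory of [1] has three quadratic neurons for each pair $(s,a)$. With $h_u=\langle\phi(u),h\rangle$ and $b_{sa}=\sum_{r\in\mathcal R(s,a)}\phi(r)$, it computes
$$f_{\rm MLP}(h)=\sum_{s,a}\Big[(h_s+\langle b_{sa},h\rangle)^2\phi(a)+(h_s+h_a)^2\,b_{sa}+(h_a+\langle b_{sa},h\rangle)^2\phi(s)\Big].$$

Name the first-step attention weights by token:
$$(x_1,y_1,x_2,y_2,x_3)=(v_1,\dots,v_5),\qquad x_i=0\quad(i\ge4).$$

**Lemma 1.** *Up to an additive term shared by all candidates:*

1. *In the first step, a relation with address $(i,j)$ has logit $l_{ij}=2(x_iy_1+x_jy_2)$.*
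2. *In the second step, given $r^*$, the answer $a_i$ has logit $2(1+q_7)q_{2i-1}$ for $i\le3$. All other answers have logit $0$.*

*Proof.* The logit of $r$ is
$$\sum_s(h_s+h_{r(s)})^2=\sum_sh_s^2+\sum_ah_a^2+2\sum_sh_sh_{r(s)},$$
and the last term is $l_{ij}$. In the second step $h_{r^*}=1+q_7$, and the other relation coordinates vanish. So the logit of $a$ is $\sum_sh_s^2+(1+q_7)^2+2(1+q_7)h_{(r^*)^{-1}(a)}$. ∎

Write $l(r)=l_{ij}$ when $r$ has address $(i,j)$, and define the *odds* $E_{ij}=e^{(l_{ij}-l_{12})/T}$. Then
$$\ell_1=\log\Big(1+\sum_{(i,j)\in\mathcal I(Z)}E_{ij}\Big),\qquad \nabla\ell_1=\frac1T\sum_rp_1(r)\,\nabla\big(l(r)-l_{12}\big).\tag{1}$$
The odds of the confusing address are $E_{21}=e^{-g/T}$, where
$$g=l_{12}-l_{21}=2(x_1-x_2)(y_1-y_2).\tag{2}$$

## 4 Fine-tuning dynamics for IC-recall

**Theorem 1.** *Suppose Assumptions 1 and 2 hold, and let $\delta\in(0,1)$. There are constants $C_1,C_2,C_3>0$ with the following property. Run Algorithm 1 with*
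$$T\le\frac{C_1}{\log n},\qquad \eta_1=\Theta\Big(T^{3/2}\log\frac1T\Big),\qquad \eta_2=\Theta(T^2),\qquad |D|\ge C_3\log\frac2\delta .$$
*With probability at least $1-\delta$ over $D$ and the perturbation, for every $t_2\ge\frac{C_2}{T}\log\frac1T$ and every IC-recall sequence,*
$$p_1(r^*)\ge0.999\qquad\text{and}\qquad p_2(a_3)\ge0.999 .$$
*In particular, the final answer has accuracy at least $0.99$ on every sequence.*

> **Algorithm 1** (perturbed gradient descent of [1], with $t_1=1$).
>
> **Stage 1.** Set $(\tilde\theta,\tilde\omega)=-\eta_1\nabla L(0,0)$.
>
> **Stage 2.** Draw $\xi$ uniformly from the centered ball in $\mathbb R^{13}$ of radius $\rho=\Theta(T^3\log^{-2}(1/\delta))$. Starting at $(\theta^{(0)},\omega^{(0)})=(\tilde\theta,\tilde\omega)+\xi$, take $t_2$ gradient steps on $L$ with step size $\eta_2$.

Theorem 1 contains Theorem 1 of [1], which allows $\tilde O(\mathrm{poly}(1/T))$ samples.

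**Conventions.** Constants may depend on $\zeta$ and on the constants in $\eta_1,\eta_2,\rho$, but never on $n$, $\mathcal R$ or $T$. Only $C_1$ also depends on $\delta$. The same dependence is present in [1], whose escape argument assumes $T<T_{\max}(\delta)$. We choose $C_1\le1/100$ last. Since $T\le C_1$, we may assume throughout that $T$ is sufficiently small. Put
$$\varepsilon=\eta_1/T=\Theta\big(\sqrt T\log(1/T)\big).$$
Using $n^2\le e^{1/(50T)}$, we have
$$e^{-\Omega(\varepsilon/T)}+n^2e^{-1/(20T)}=O(T^{10}),\qquad 4T^4/\delta\le\rho\le T^2 .\tag{3}$$

### 4.1 Warm up: a bilinear loss

The following example motivates the proof. Let $\alpha=\theta_1-\theta_3$ and $\beta=\theta_2-\theta_4$. Near $\theta=0$, the gap $g$ is roughly proportional to $\alpha\beta$. Gradient descent on the model loss $\log(1+e^{-\alpha\beta/T})$ with step size $T^2$ reads
$$\alpha\leftarrow\alpha+\gamma\beta,\qquad\beta\leftarrow\beta+\gamma\alpha,\qquad\gamma=\frac{T}{1+e^{\alpha\beta/T}}.$$
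Each step multiplies $\alpha+\beta$ by $1+\gamma$ and $\alpha-\beta$ by $1-\gamma$. While the loss exceeds a constant, $\gamma=\Theta(T)$. A sum of size $T^4$ would therefore reach size $1$ in $O(T^{-1}\log(1/T))$ steps. But the descent lemma lets the iterates move only $O(\sqrt{T\log(1/T)})$ in that time. So the loss must fall first.

For the true loss, the same recurrence holds with small errors. These are harmless as long as $|\alpha-\beta|$ is at most a fixed multiple of $|\alpha+\beta|$.

### 4.2 Analysis of the first decoding step

Stage 1 moves attention away from the query subject and treats the two answers almost equally.

**Lemma 2.** *If $p_{\rm mis}\ge\zeta/2$, then*
$$\|\tilde\theta\|=O(\varepsilon),\qquad\min(\tilde\theta_1,\tilde\theta_3)-\tilde\theta_5=\Omega(\varepsilon),\qquad|\tilde\theta_2-\tilde\theta_4|=O(T^{10}).$$

We need no finer control of $\tilde\theta_1-\tilde\theta_3$, and this is what saves samples. The next lemma carries out the argument of the warm-up.

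**Lemma 3.** *For every constant $\lambda>0$ there is a constant $C_2$ such that the following holds. If $p_{\rm conf},p_{\rm mis}\ge\zeta/2$, then with probability at least $1-\delta/2$ over $\xi$, we have $L_1(\theta^{(t)})\le\lambda$ for all $t\ge\frac{C_2}T\log\frac1T$.*

The last ingredient does not involve the dynamics.

**Lemma 4.** *There are constants $\lambda,C_3>0$ such that, if $|D|\ge C_3\log(2/\delta)$, then with probability at least $1-\delta/2$:*

- *(a) $p_{\rm conf},p_{\rm mis}\ge\zeta/2$;*
- *(b) every $\theta$ with $L_1(\theta)\le\lambda$ has $p_1(r^*)\ge0.999$ on every sequence.*

These three lemmas are proved in Appendix A.

### 4.3 Analysis of the second decoding step

The second loss is already tiny when Stage 2 begins, and it never increases afterwards. Appendix B proves the following.

**Lemma 5.** *Throughout Stage 2, $p_2(a_3)\ge1-e^{-1/\sqrt T}$ on every sequence.*

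*Proof of Theorem 1.* Take $\lambda$ and $C_3$ from Lemma 4, and then $C_2$ from Lemma 3. With probability at least $1-\delta$ both conclusions hold. They give $p_1(r^*)\ge0.999$ on every sequence at every admissible $t_2$. Lemma 5 gives $p_2(a_3)\ge0.999$. The final answer is correct with probability at least $p_1(r^*)p_2(a_3)>0.99$. ∎

## 5 Conclusion

The fine-tuning guarantee for IC-recall follows from the growth of one linear function of the attention parameters, together with the descent lemma and a count of relations. The resulting sample bound does not grow with the memory, which is consistent with the success on eight samples reported in [1]. Like the original analysis, ours relies on the constructed quadratic memory and on two in-context examples. We do not treat the exact limiting attention pattern for three subjects (Theorem 2 of [1]), a separate result on which the main theorem does not depend.

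## References

[1] R. Huang, E. Nichani, J. D. Lee and R. Ge. Fine-tuning dynamics of in-context factual recall in transformers. arXiv:2605.27774, 2026.

[2] C. Jin, R. Ge, P. Netrapalli, S. M. Kakade and M. I. Jordan. How to escape saddle points efficiently. ICML, 2017.

[3] E. Nichani, J. D. Lee and A. Bietti. Understanding factual recall in transformers via associative memories. ICLR, 2025.

[4] B. Vasudeva, P. Deora, A. Bietti, V. Sharan and C. Thrampoulidis. Understanding contextual recall in transformers: How finetuning enables in-context reasoning over pretraining knowledge. arXiv:2603.20969, 2026.

[5] C. Jin, P. Netrapalli and M. I. Jordan. Accelerated gradient descent escapes saddle points faster than gradient descent. arXiv:1711.10456, 2017.

[6] R. Dixit, M. Gürbüzbalaban and W. U. Bajwa. Exit time analysis for approximations of gradient descent trajectories around saddle points. arXiv:2006.01106, 2020.

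[7] A. Katok and B. Hasselblatt. *Introduction to the Modern Theory of Dynamical Systems.* Cambridge University Press, 1995.

[8] T. Ye and S. S. Du. Global convergence of gradient descent for asymmetric low-rank matrix factorization. arXiv:2106.14289, 2021.

## A Proofs for the first decoding step

We use the descent lemma in the form of Lemma 6 (Appendix C). As in [1], we take the constant in $\eta_2=\Theta(T^2)$ small enough for it to apply. The remark after Lemma 6 shows that any constant works.

### A.1 Proof of Lemma 2

The bound $\|\tilde\theta\|=O(\varepsilon)$ holds because $\|\nabla L_1\|=O(1/T)$.

Say that $r$ *links* a subject $s$ and an answer $a$ of the prompt if $r(s)=a$. Let $\chi(r)\in\{0,1\}^6$ mark the positions that $r$ links. The logit $l(r)$ is the sum of $2v_kv_m$ over the linked pairs of positions $(k,m)$, and these pairs are disjoint. Also
$$\nabla(v_kv_m)=v_kv_m(e_k+e_m-2v).$$
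So at $\theta=0$, the gradient $\nabla l(r)$ is $\chi(r)/18$ plus a multiple of the all-ones vector $\mathbf 1$. By (1), for some scalar $c$,
$$\tilde\theta=\frac{\varepsilon}{18}\big((1,1,1,1,0,0)-\bar\chi\big)+c\mathbf 1,\tag{4}$$
where $\bar\chi\in[0,1]^6$ is the mean of $\chi(r)$ over $Z\in D$ and $r\sim p_1$ at $\theta=0$.

At $\theta=0$, the at most six relations whose addresses have $i,j\le3$ all have odds $1$. Each of them links both answers. The remaining relations have total odds at most $n^2e^{-1/(18T)}=O(T^{10})$. Hence $\bar\chi_2$ and $\bar\chi_4$ are both $1-O(T^{10})$, and (4) gives $|\tilde\theta_2-\tilde\theta_4|=O(T^{10})$.

On a mismatched sequence, a relation that links $s_3$ has probability at least $1/7$. So $\bar\chi_5\ge\zeta/14$, and (4) gives $\tilde\theta_k-\tilde\theta_5\ge\varepsilon\bar\chi_5/18=\Omega(\varepsilon)$ for $k=1,3$. ∎

### A.2 Proof of Lemma 3

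Write $\alpha=\theta_1-\theta_3$, $\beta=\theta_2-\theta_4$, $z=\alpha+\beta$ and $w=\alpha-\beta$. A subscript $t$ on these quantities denotes the value at $\theta^{(t)}$.

**The perturbation.** The projection of $\xi$ on a unit vector has density at most $\mathrm{vol}(B^{12})/(\rho\,\mathrm{vol}(B^{13}))<2/\rho$, where $B^d$ is the unit ball in $\mathbb R^d$. The perturbation shifts $z$ by twice such a projection. So with probability at least $1-\delta/2$ we have $|z_0|\ge\delta\rho/4$. Assume this from now on.

Lemma 2 gives $|\beta_0|\le\sqrt2\rho+O(T^{10})\le2\rho$. Since $w_0=z_0-2\beta_0$, it follows from (3) that
$$|z_t|\ge T^4\qquad\text{and}\qquad|w_t|\le M|z_t|,\qquad M:=17/\delta,\tag{5}$$
hold at $t=0$.

**Only the confusing relation matters.** By Lemma 2, there is a ball $\Gamma$ about $\tilde\theta$, of radius $\Theta(\varepsilon)$, on which $\|\theta\|=O(\varepsilon)$ and $\min(\theta_1,\theta_3)-\theta_5=\Omega(\varepsilon)$. On $\Gamma$ we therefore have
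$$v_k=\tfrac16+O(\varepsilon),\qquad\min(x_1,x_2)-x_3=\Omega(\varepsilon),\qquad g=O(\varepsilon^2).$$

Each mismatched address comes from $(1,2)$ or $(2,1)$ by changing one index to $3$, which lowers the logit by $\Omega(\varepsilon)$. As $l_{21}=l_{12}+O(\varepsilon^2)$, its logit is at most $l_{12}-\Omega(\varepsilon)$. An address with an index above $3$ has logit at most $\frac1{18}+O(\varepsilon)\le l_{12}-\frac1{20}$.

By (3), the addresses other than $(1,2)$ and $(2,1)$ thus have total odds $O(T^{10})$. So on $\Gamma$, (1) gives
$$L_1=p_{\rm conf}\log(1+e^{-g/T})+O(T^{10}),\tag{6}$$
$$-\eta_2\nabla L_1=9\gamma\,\nabla g+O(T^{10}),\qquad\gamma:=\frac{\eta_2\,p_{\rm conf}}{9T(1+e^{g/T})}.\tag{7}$$

**The iterates stay in $\Gamma$.** Let $t_*=\lceil\frac{C_2}T\log\frac1T\rceil$. We have $\theta^{(0)}\in\Gamma$ and $g(\theta^{(0)})=O(|\beta_0|)=O(T^2)$. So $L_1(\theta^{(0)})\le1$ by (6). For $t\le t_*$, Lemma 6 gives
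$$\|\theta^{(t)}-\tilde\theta\|\le\rho+\sqrt{2\eta_2t_*}=O\big(\sqrt{C_2T\log(1/T)}\big)=o(\varepsilon).$$
Hence $\theta^{(t)}\in\Gamma$ for all $t\le t_*$.

**A large loss forces growth.** The loss never increases, so it suffices to find $t\le t_*$ with $L_1(\theta^{(t)})\le\lambda$. Suppose there is none. Then (6) gives $e^{-g/T}\ge\lambda/2$ at each of these iterates. Thus $\gamma_t=\Theta(T)$, with constants that do not depend on $C_2$.

Differentiate (2), using $\nabla v_k=v_k(e_k-v)$ and then $v_2-v_4=v_4(e^\beta-1)$. On $\Gamma$ this gives
$$(\partial_{\theta_1}-\partial_{\theta_3})g=2(v_2-v_4)\big[v_1+v_3-2(v_1-v_3)^2\big]=\big(\tfrac19+O(\varepsilon)\big)\beta .$$
By symmetry, $(\partial_{\theta_2}-\partial_{\theta_4})g=(\frac19+O(\varepsilon))\alpha$. Substitute into (7) to obtain the updates of $\alpha$ and $\beta$. Their sum and difference are
$$z_{t+1}=(1+\gamma_t)z_t+\Delta_t,\qquad w_{t+1}=(1-\gamma_t)w_t+\Delta'_t,$$
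where
$$|\Delta_t|,\ |\Delta_t'|=O\big(\gamma_t\varepsilon(|z_t|+|w_t|)+T^{10}\big).$$

If (5) holds at time $t$, both errors are $O(M\varepsilon+T^5)\,\gamma_t|z_t|$, which is at most $\gamma_t|z_t|/2$ for small $T$. Therefore
$$|z_{t+1}|\ge(1+\gamma_t/2)|z_t|,\qquad|w_{t+1}|\le(M+\gamma_t/2)|z_t|\le M|z_{t+1}|,$$
and (5) holds at time $t+1$. By induction,
$$|z_{t_*}|\ge T^4\big(1+\Omega(T)\big)^{t_*}\ge1$$
once $C_2$ is a large enough constant. This contradicts $|z|=O(\varepsilon)$ on $\Gamma$. ∎

### A.3 Proof of Lemma 4

We use Hoeffding's inequality in the following form. If a function of $Z$ takes values in $[0,1]$ and has mean at least $\mu$, then its average over $D$ is below $\mu/2$ with probability at most $e^{-|D|\mu^2/2}$. We apply this to a list of functions whose length and whose values of $\mu$ are controlled by $\zeta$ alone. A union bound then fixes $C_3$. Two indicator functions give (a).

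For (b), put $n_0=2+24/\zeta$. If $n\le n_0$, there are at most $n_0^5$ sequences, all equally likely. By Hoeffding's inequality, each makes up at least a fraction $1/(2n_0^5)$ of $D$. Then $\ell_1\le2n_0^5L_1$ on every sequence, and (b) follows for small $\lambda$.

Now let $n>n_0$, and define
$$K=\{(2,1)\}\cup\{(1,j),(j,2):j\ge3\},\qquad U=\sum_{(i,j)\in K}E_{ij}.$$

**Each address in $K$ occurs often.** Fix $r\ne r^*$. The permutation $\pi=(r^*)^{-1}\circ r$ has at most one fixed point. The relation $r$ has address $(i,j)$ exactly when $\pi(s_i)=s_1$ and $\pi(s_j)=s_2$. For each of the four mismatched addresses, these equations determine $s_1$ and $s_2$ from $s_3$. So $r$ is mismatched for at most $4n$ of the $n(n-1)(n-2)$ triples of subjects. Assumption 2 and a union bound over $r$ give
$$|\mathcal R|\ge\zeta(n-1)(n-2)/4 .$$

The set $\mathcal I(Z)$ contains exactly $|\mathcal R(s_1,a_1)|-1$ addresses $(1,j)$ with $j\ge3$. By Cauchy–Schwarz,
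$$\mathbb E\big[\,|\mathcal R(s_1,a_1)|\ \big|\ s_1\big]=\sum_a\frac{|\mathcal R(s_1,a)|^2}{|\mathcal R|}\ge\frac{|\mathcal R|}{n}.$$
Choose the numbering of $s_4,\dots,s_n$ uniformly at random, which does not affect $\ell_1$. All indices $j\ge3$ are then exchangeable, so
$$\Pr[(1,j)\in\mathcal I(Z)]\ge\frac{|\mathcal R|/n-1}{n-2}\ge\frac\zeta6-\frac1{n-2}\ge\frac\zeta8 .$$
The same bound holds for $(j,2)$ by symmetry, and for $(2,1)$ by Assumption 2.

For $(i,j)\in K$, let $f_{ij}(Z)$ be the probability, over the numbering, that $(i,j)\in\mathcal I(Z)$. These are at most five distinct functions, because $f_{1j}$ and $f_{j2}$ do not depend on $j\ge4$. By Hoeffding's inequality, each has average at least $\zeta/16$ over $D$.

**The training loss controls $U$.** By concavity, $\log(1+u)\ge\frac uU\log(1+U)$ for $0\le u\le U$. So (1) gives
$$\ell_1\ge\frac{\log(1+U)}U\sum_{(i,j)\in K\cap\mathcal I(Z)}E_{ij}.$$
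Averaging over the numbering and over $D$ yields $L_1\ge\frac\zeta{16}\log(1+U)$ for every $\theta$. Choose $\lambda$ so that $L_1\le\lambda$ forces $U\le10^{-4}$.

**$U$ controls all the odds.** Since $E_{21}<1$, the two factors in (2) have the same sign. Exchanging the two examples permutes the odds and preserves $U$, so we may assume $x_1>x_2$ and $y_1>y_2$. Since $E_{1j}<1$, we also have $x_2>x_j$ for $j\ge3$.

For $i,j\ge3$, the formula for the logits now gives
$$E_{2j}\le E_{1j},\qquad E_{j2}\le E_{j1}\le E_{1j},\qquad E_{ij}=E_{i2}E_{1j}.$$
Here $E_{j1}\le E_{1j}$ holds because $l_{1j}-l_{j1}=2(x_1-x_j)(y_1-y_2)$. The odds of all addresses other than $(1,2)$ therefore sum to at most
$$E_{21}+4\sum_{j\ge3}E_{1j}+U^2\le4U+U^2<10^{-3}.$$
By (1), $p_1(r^*)\ge0.999$ on every sequence. ∎

## B Proof of Lemma 5

By Lemma 1, $\ell_2$ is the same function of $\omega$ for every sequence, so it equals $L_2$.

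At $\omega=0$, moving in the direction $e_5-e_1$ changes $q$ at rate $(e_5-e_1)/7$. The logit of $a_3$ rises at rate $16/49$, that of $a_1$ falls at the same rate, and the others are stationary. Since $p_2(a_1)=p_2(a_3)$ at $0$, the derivative of $L_2$ in this direction is $-16/(49T)$. The direction $e_5-e_3$ behaves in the same way. Hence
$$\tilde\omega_5-\tilde\omega_1=\tilde\omega_5-\tilde\omega_3=16\varepsilon/49 .$$

Also $\|\tilde\omega\|=O(\varepsilon)$ and $\rho=o(\varepsilon)$. So at $\omega^{(0)}$ we have $q_k=\frac17+O(\varepsilon)$ and $q_5-\max(q_1,q_3)=\Omega(\varepsilon)$. By Lemmas 1 and 6, at every time $t$,
$$1-p_2(a_3)\le L_2(\omega^{(t)})\le L_2(\omega^{(0)})\le2e^{-\Omega(\varepsilon/T)}+ne^{-1/(4T)}\le e^{-1/\sqrt T}.\qquad∎$$

## C Helper lemma

**Lemma 6.** *Let $F$ be $L_1$ or $L_2$, and let $T\le1$. There is an absolute constant $B$ with $\|\nabla F\|\le B/T$ and $\|\nabla^2F\|\le B/T^2$. If $\eta_2\le T^2/B$, then along the gradient descent iterates $\psi_0,\psi_1,\dots$ the value of $F$ never increases, and*
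$$\|\psi_t-\psi_0\|^2\le2\eta_2\,t\,F(\psi_0).$$

*Proof.* The function $F$ is an average of functions $\log\sum_ue^{d_u/T}$, where $d_u$ is the logit of the candidate $u$ minus that of the correct one. By Lemma 1, each $d_u$ belongs to a fixed finite list of polynomials in the attention weights. So its first two derivatives in the parameters are bounded by an absolute constant. With $u$ drawn from the model's prediction, each of the averaged functions has gradient and Hessian
$$\frac{\mathbb E[\nabla d_u]}T\qquad\text{and}\qquad\frac{\mathbb E[\nabla^2d_u]}T+\frac{\mathrm{Cov}(\nabla d_u)}{T^2}.\tag{8}$$
This gives $B$. Whenever $\eta_2\|\nabla^2F\|\le1$ along a step, Taylor's theorem gives
$$F(\psi_{k+1})\le F(\psi_k)-\frac{\|\psi_{k+1}-\psi_k\|^2}{2\eta_2}.\tag{9}$$
Sum over $k<t$, and use $F\ge0$ and Cauchy–Schwarz. ∎

**Remark (any constant in $\eta_2=\Theta(T^2)$ works).** Let $Q$ be the average over $D$ of $\mathbb E\|\nabla d_u\|^2$. A step has length $O(T)$. Along it, each predicted probability changes by a bounded factor and each $\nabla d_u$ changes by $O(T)$. By (8), $\eta_2\|\nabla^2F\|=O(T+Q(\psi_k))$ along the step from $\psi_k$. So (9) holds whenever $Q(\psi_k)$ is below a suitable constant. This covers both of our uses of (9).

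- On $\Gamma$ we have $Q=O(\|\nabla g\|^2+T^{10})=O(\varepsilon^2)$. The displacement bound in Appendix A.2, and with it $\theta^{(t)}\in\Gamma$, then follows by induction on $t\le t_*$.
- Since $d_u=0$ for the correct candidate and $1-p\le-\log p$, we have $Q=O(F)$ everywhere. So a loss below a small enough constant never increases. This suffices for Lemma 5, and also for Lemma 3, where we are free to decrease $\lambda$.
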